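# DIMENSION-FREE ROBUST JOINT DIAGONALIZATION WITHOUT A POSITIVE DEFINITE LINEAR COMBINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A positive definite linear combination (PDLC) of symmetric matrices is sought in blind identification because it whitens the data before joint diagonalization. Such a combination need not exist, and noise that vanishes as the dimension grows can destroy it. We show that it is not needed. Let $A_k=\sum_i d_i(k)\,x_iy_i^t+E_k$, where the factor matrices $[x_i]$ and $[y_i]$ have full column rank and singular values in $[1,\kappa]$, and the unit vectors $d_i$ make pairwise angles of sine at least $\gamma$. The noise is arbitrary, subject to $\sum_kE_k^tE_k\preceq\epsilon^2I$ and $\sum_kE_kE_k^t\preceq\epsilon^2I$. If $\epsilon\le\gamma/(C\kappa^2)$, a randomized algorithm that is given $\kappa$ and $\epsilon$ recovers every term with relative error at most $C\kappa^2\epsilon/\gamma$. The constant $C$ is independent of the size and number of the matrices and of the rank. The running time, in exact arithmetic, is polynomial in these quantities, $\kappa$ and $\log(1/\epsilon)$. For bounded $\kappa$, the noise level and the error are both optimal up to constants. This gives a dimension-free robust form of Jennrich's theorem for third-order tensors.

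***Index Terms*—** Joint diagonalization, tensor decomposition, blind source separation, operator scaling, randomized algorithms

## 1. INTRODUCTION

Many blind identification problems ask for a mixing matrix $X$, given estimates of symmetric matrices $XD_kX^t$ with $D_k$ diagonal. A standard method finds a PDLC of these matrices and uses it to make $X$ orthogonal [2][3][4]. Cai, Peng and Zhang [1] pointed out that a PDLC may not exist, and gave an algorithm that tests how large the smallest eigenvalue of a constrained combination can be. This leaves the question of what to do when the test fails. It can fail on perfectly conditioned $p\times p$ problems, even when a PDLC exists without noise and the noise has size $p^{-1/2}$ (Section 4). We therefore return to the underlying problem: how much noise can an efficient algorithm tolerate when no whitening matrix is available?

Without noise, Jennrich's algorithm [5][6] solves the problem, also for nonsymmetric matrices, by diagonalizing a pencil of two random combinations. Its robust versions lose polynomial factors in the dimension [7][8][9], and reduction to a fixed pencil is known to be unstable [10]. Positive definite whitening is avoided in [11] for the special case of fourth-order cumulants. Ma, Shi and Steurer [12] showed how to tolerate noise of constant spectral norm; see also [13]. For third-order data, their results concern components that are orthogonal, are made orthogonal by a supplied whitening matrix, or are random. We know of no earlier polynomial-time algorithm with a dimension-free guarantee under Jennrich's conditions alone.

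We give one. It combines a damped form of operator scaling [14][15] with a random power iteration, which is a quantum trajectory in the sense of [16]. The iteration is analyzed by a Hellinger affinity argument of the kind used in Bayesian consistency [17]. The key point is that, after scaling, every rank-one term produces a nearly extremal eigenvalue, and the iteration locates every such eigenvalue without any spectral gap.

Section 2 states the results, and Section 3 describes and analyzes the algorithm. Section 4 gives examples and lower bounds, and Section 5 concludes.

## 2. PROBLEM FORMULATION

We write $(\cdot)^t$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $e_i$ for the coordinate vectors. For a nonzero vector $c$, $\Pi_c$ is the orthogonal projector onto $c^\perp$. The sine of the angle between $c$ and $d$ is $\rho(c,d)=\|\Pi_c-\Pi_d\|$, which is a metric on lines. All constants in $O(\cdot)$ are absolute.

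For a family $A=(A_1,\dots,A_n)$ of real $p\times p$ matrices, let $A^t$ be the family of transposes, and put
$$A(\alpha)=\sum_k\alpha(k)A_k,\qquad A[u]=[A_1u,\dots,A_nu]\in R^{p\times n}.$$
Thus $A[u]\alpha=A(\alpha)u$. Noise is measured in the flattening norm
$$\|E\|_{\rm fl}=\max_{\|u\|=1}\max\{\|E[u]\|_F,\ \|E^t[u]\|_F\}.$$
For symmetric matrices this is $\|\sum_kE_k^2\|^{1/2}$.

The model is
$$A_k=\sum_{i=1}^r d_i(k)\,x_iy_i^t+E_k,\qquad \|d_i\|=1,\qquad\|E\|_{\rm fl}\le\epsilon, \tag{1}$$
where $1\le r\le p$ and the singular values of $X=[x_1,\dots,x_r]$ and $Y=[y_1,\dots,y_r]$ lie in $[1,\kappa]$. Any decomposition with factors of full column rank can be rescaled to this form; $\kappa$ then also reflects any imbalance among the terms. Joint diagonalization by congruence is the case $X=Y$. We call the $d_i$ *profiles* and set
$$T_i=x_i\otimes y_i\otimes d_i,\qquad\gamma=\min_{i\ne j}\rho(d_i,d_j),$$
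with $\gamma=1$ if $r=1$. Algorithms use exact real arithmetic, symmetric eigendecompositions and biased coin flips.

**Theorem 1:** *There are an absolute constant $C$ and a randomized algorithm with the following property. Its input is a family satisfying (1), the bound $\kappa$, and $\epsilon,\beta\in(0,1)$. It runs in time polynomial in $p$, $n$, $\kappa$, $\log(1/\epsilon)$ and $\log(1/\beta)$. With probability at least $1-\beta$, and up to relabeling:*

1) *It returns at most $r$ unit vectors whose Hausdorff distance from $\{d_1,\dots,d_r\}$ in the metric $\rho$ is at most $C\kappa^2\epsilon$. No assumption on $\gamma$ is needed.*

2) *If $\epsilon\le\gamma/(C\kappa^2)$, it returns $r$ rank-one tensors with*
$$\|\hat T_i-T_i\|_F\le C\kappa^2\frac{\epsilon}{\gamma}\,\|T_i\|_F\quad\text{for all }i.$$

3) *If $\epsilon\le\gamma/(C\kappa^6)$, it also returns profiles $\hat d_i$ and demixing vectors $u_i,v_i$ with*
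$$\rho(\hat d_i,d_i)\le C\epsilon,\qquad \rho(Y^tu_i,e_i)\le C\epsilon/\gamma,\qquad\rho(X^tv_i,e_i)\le C\epsilon/\gamma .$$

The search for a profile uses very little of (1). Call a unit vector $d$ an *$\epsilon$-profile* of a family $A$ if there are vectors $u,v,x,y$ with
$$\|u\|,\|v\|\le1,\quad v^tx\ge1,\quad\|A[u]-xd^t\|_F\le\epsilon,\quad\|A^t[v]-yd^t\|_F\le\epsilon. \tag{2}$$
This says that one rank-one term approximately splits off. The rest of the family is unrestricted.

**Lemma 1:** *Under (1), every $d_i$ is an $\epsilon$-profile.*

*Proof:* Take $x=x_i$ and $y=y_i$, and let $u$ and $v$ be the $i$-th columns of $Y(Y^tY)^{-1}$ and $X(X^tX)^{-1}$. ■

**Theorem 2:** *Fix an integer $J\ge1$. Given an arbitrary family $A$ and $\epsilon,\beta\in(0,1)$, a randomized algorithm lists unit vectors in time polynomial in $p$, $n$, $1/\epsilon$, $\log(2+\|A\|_{\rm fl})$ and $\log(1/\beta)$. For each $\epsilon$-profile $d$, with probability at least $1-\beta$, the list contains a vector $c$ with*
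$$\rho(c,d)\le(3600\,\epsilon)^{1-2^{-J}}.$$

The list in Theorem 2 may also contain spurious vectors. Model (1) is what allows us to remove them.

## 3. ALGORITHMIC FRAMEWORK AND ANALYSIS

### 3.1. Search Procedure

The search has two steps. The first takes the place of whitening, and the second produces candidate profiles.

#### 3.1.1. Damped scaling

Whitening by a PDLC normalizes one linear combination. We normalize the sums of squares instead. Fix $0<\lambda\le1/3600$, start from $P_0=I/\lambda$, and iterate
$$Q_j=\Big(\lambda I+\sum_kA_k^tP_jA_k\Big)^{-1},\qquad P_{j+1}=\Big(\lambda I+\sum_kA_kQ_jA_k^t\Big)^{-1}. \tag{3}$$
Without $\lambda I$ this is operator Sinkhorn scaling [14]. With it, it is the fixed-point iteration for the equation studied in [15]. The damping limits how much the noise can be amplified.

Stop at the first $j$ with $P_j\preceq(1+\lambda)P_{j+1}$. Set $P=P_{j+1}$, $Q=Q_j$ and
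$$B_k=P^{1/2}A_kQ^{1/2},\qquad S_k=\begin{pmatrix}0&B_k\\B_k^t&0\end{pmatrix}. \tag{4}$$

**Proposition 1:** *The iteration stops within $1+2p\lambda^{-1}\ln(1+\|A\|_{\rm fl}^2/\lambda^2)$ steps, and $\sum_kS_k^2\preceq I$. For every $\lambda$-profile $d$ of $A$, the matrix $S(d)$ has an eigenvalue at least $1-3\lambda$.*

The proof is in Appendix A.

#### 3.1.2. Random power iteration

Let $S_1,\dots,S_n$ be symmetric $N\times N$ matrices with $\sum_kS_k^2\preceq I$. Draw $z_0$ uniformly from $\{\pm N^{-1/2}\}^N$. Given the unit vector $z_{j-1}$, draw $g_j\in\{\pm1\}^n$ with probability proportional to $\|(I+S(g_j))z_{j-1}\|^2$, and put
$$z_j=\frac{(I+S(g_j))z_{j-1}}{\|(I+S(g_j))z_{j-1}\|}. \tag{5}$$
At every state $z$, record the vector
$$m(z)=(z^tS_1z,\dots,z^tS_nz)^t .$$
Each step takes polynomial time. Indeed, the signs can be drawn one at a time, because the marginal weight of the first $l$ signs is
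$$\Big\|z+\sum_{k\le l}g(k)S_kz\Big\|^2+\sum_{k>l}\|S_kz\|^2 .$$

### 3.2. Localization Property

In the next result, the dimension affects the number of steps and the probability of success, but not the accuracy.

**Proposition 2:** *Let $0<\eta\le1$, and let $d$ be a unit vector such that $S(d)$ has an eigenvalue at least $1-\eta$. Put $\ell=\lceil\ln(12N)/(2\eta)\rceil$. With probability at least $(33N)^{-2}$, some $j<\ell$ satisfies $\|m(z_j)-d\|^2\le48\eta$.*

*Proof:* In this proof, $\mathbb E$ always averages over independent *uniform* signs. Every real affine function $\phi$ of such signs satisfies $\mathbb E\phi^4\le3(\mathbb E\phi^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\mathbb E|\phi|\ge(\mathbb E\phi^2/3)^{1/2},\qquad \mathbb E\,(w^tg)^2\phi(g)^2\le3\,\mathbb E\phi^2\quad\text{if }\|w\|=1. \tag{6}$$
Define
$$K(g)=\frac{I+S(g)}{\sqrt2},\qquad\psi(g)=\frac{1+d^tg}{\sqrt2},\qquad f_z(g)=\|K(g)z\| .$$

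1) We first examine one step. For a unit vector $z$, expanding the squares gives
$$\mathbb E\psi^2=1,\qquad\mathbb Ef_z^2\le1,\qquad\mathbb E\,g\psi^2=d,\qquad\mathbb E\,gf_z^2=m(z).$$
Let $w$ be a unit vector. Applying (6) to $\psi$ and to each coordinate of $K(g)z$ gives $\mathbb E(w^tg)^2(f_z+|\psi|)^2\le12$. Hence
$$\begin{aligned}\big(w^t(m(z)-d)\big)^2&=\big(\mathbb E\,(w^tg)(f_z+|\psi|)(f_z-|\psi|)\big)^2\\&\le12\,\mathbb E(f_z-|\psi|)^2\le24\,(1-\mathbb E|\psi|f_z).\end{aligned}$$
Maximizing over $w$, we obtain
$$\mathbb E|\psi|f_z\le1-\|m(z)-d\|^2/24. \tag{7}$$

2) For a whole path $(z_0,g_1,\dots,g_\ell)$, put
$$\Psi=\prod_{j=1}^\ell|\psi(g_j)|,\qquad F=\|K(g_\ell)\cdots K(g_1)z_0\|=\prod_{j=1}^\ell f_{z_{j-1}}(g_j).$$
If a factor of $F$ vanishes, the later states may be set to any fixed unit vector. Let $b$ be a unit eigenvector of $S(d)$ with eigenvalue at least $1-\eta$. Since $\mathbb E\,\psi K=(I+S(d))/2$, independence and (6) give
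$$\mathbb E\,\Psi F\ \ge\ \mathbb E\Big|b^t\Big(\frac{I+S(d)}2\Big)^{\ell}z_0\Big|\ \ge\ \frac{(1-\eta/2)^\ell}{\sqrt{3N}}\ \ge\ \frac{e^{-\eta\ell}}{\sqrt{3N}}. \tag{8}$$

3) Let $G$ be the event in the statement. On its complement, (7) bounds the conditional mean of each factor $|\psi(g_j)|f_{z_{j-1}}(g_j)$ by $1-2\eta$. Integrating out $g_\ell,\dots,g_1$ in turn gives
$$\mathbb E\,\Psi F\,1_{G^c}\le e^{-2\eta\ell}. \tag{9}$$
Because $\mathbb Ef_z^2\le1$, the law of the path generated by (5) has density at least $F^2$ with respect to the uniform law. Also $\mathbb E\Psi^2=1$. By Cauchy–Schwarz, $\mathbb E\,\Psi F\,1_G\le\Pr(G)^{1/2}$.

The choice of $\ell$ places $e^{-\eta\ell}$ between $e^{-1}(12N)^{-1/2}$ and $(12N)^{-1/2}$. Combining this with (8) and (9),
$$\Pr(G)^{1/2}\ge e^{-\eta\ell}\Big(\frac1{\sqrt{3N}}-e^{-\eta\ell}\Big)\ge\frac1{12eN}\ge\frac1{33N}.\qquad\blacksquare$$

Propositions 1 and 2 locate a $\lambda$-profile to within $12\sqrt\lambda$. To improve on the square root, we magnify the neighborhood of a current estimate, in the spirit of shift-and-invert iteration.

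Given a unit vector $c$ and $0<\delta\le1$, the routine $\mathrm{Refine}(c,\delta,\lambda)$ forms
$$L=cc^t+\delta^{-1}\Pi_c,\qquad A'_k=\sum_lL_{kl}A_l .$$
It applies (3) and (4) to $A'$. It then makes $\lceil(66p)^2\ln(1/\beta')\rceil$ independent runs of (5), each of the length $\ell$ given by $\eta=3\lambda$ and $N=2p$. Here $\beta'$ is a prescribed failure probability. It returns the unit vector along $L^{-1}m$ for every nonzero recorded $m$.

**Proposition 3:** *Let $d$ be an $\epsilon$-profile of $A$ with $\rho(c,d)\le\delta$, and let $\epsilon/\delta\le\lambda\le1/3600$. With probability at least $1-\beta'$, $\mathrm{Refine}(c,\delta,\lambda)$ returns a vector $c'$ with $\rho(c',d)\le36\sqrt\lambda\,\delta$.*

*Proof:* Put $\mu=\|Ld\|$, so that $1\le\mu\le\sqrt2$. We have $A'[u]=A[u]L$, $A'^t[v]=A^t[v]L$ and $\|L\|\le1/\delta$. Thus the vectors $u,v,\mu x,\mu y$ show that $Ld/\mu$ is a $\lambda$-profile of $A'$.

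By Propositions 1 and 2, with probability at least $1-\beta'$, some recorded $m$ satisfies $\mu m=Ld+h$ with $\|h\|\le12\sqrt{2\lambda}<1/3$. Then
$$\mu L^{-1}m=d+(c^th)c+\delta\,\Pi_ch .$$
This vector has norm at least $2/3$. Since $\|\Pi_dc\|\le\delta$, its component orthogonal to $d$ has norm at most
$$\delta(|c^th|+\|\Pi_ch\|)\le\sqrt2\,\delta\|h\|\le24\sqrt\lambda\,\delta.\qquad\blacksquare$$

*Proof of Theorem 2:* We may assume $3600\epsilon<1$. Put $\delta_j=(3600\epsilon)^{1-2^{-j}}$ and $\lambda_j=\epsilon/\delta_j\in[\epsilon,1/3600]$. Since $\delta_0=1$, we can start from any unit vector. For $j=0,\dots,J-1$, replace each listed $c$ by the output of $\mathrm{Refine}(c,\delta_j,\lambda_j)$, with $\beta'=\beta/J$. As $36\sqrt{\lambda_j}\,\delta_j\le\delta_{j+1}$, Proposition 3 gives the stated accuracy by induction. Each of the $J$ rounds enlarges the list by a polynomial factor. ■

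### 3.3. Acceptance Test and Stop Condition

We now assume (1). If $\epsilon>1/8$, Theorem 1 is trivial for large $C$. Otherwise, Appendix B reduces it to the case $r=p$ and $\epsilon\le1/2$, which we assume from here on.

For a unit vector $c$, put $\rho(c)=\min_i\rho(c,d_i)$ and
$$s(c)=\max\left\{\min_{u\ne0}\frac{\|A[u]\Pi_c\|_F}{\|A[u]\|_F},\ \min_{v\ne0}\frac{\|A^t[v]\Pi_c\|_F}{\|A^t[v]\|_F}\right\}. \tag{10}$$
Each minimum is obtained from a symmetric definite eigenvalue problem. The following estimate is of Bauer–Fike type; compare [18].

**Lemma 2:** *For every unit vector $c$, $s(c)\le2\rho(c)+2\epsilon$ and $\rho(c)\le2\kappa s(c)+\epsilon$.*

*Proof:* Put $w=Y^tu$, so that $\|u\|\le\|w\|$ and $A[u]=\sum_jw(j)x_jd_j^t+E[u]$. The bounds on the singular values of $X$ give
$$\tfrac12\|w\|\le\|A[u]\|_F\le2\kappa\|w\|, \tag{11}$$
$$\|A[u]\Pi_c\|_F\ge\Big(\sum_jw(j)^2\rho(c,d_j)^2\Big)^{1/2}-\epsilon\|w\|. \tag{12}$$
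These imply the second claim. For the first, take $w=e_i$. Since $\|x_i\|\ge1$, the first ratio in (10) is at most
$$\frac{\|x_i\|\rho(c,d_i)+\epsilon}{\|x_i\|-\epsilon}\le2\rho(c,d_i)+2\epsilon .$$
The same bound holds for the transposed family. ■

Table 1 alternates refinement with this test.

**Table 1.** Algorithmic Framework

| Stage | Action |
|---|---|
| **Input** | A family satisfying (1) with $r=p$, and $\kappa,\epsilon,\beta$. |
| **Init** | Set $\lambda=(1400\kappa)^{-2}$, $\beta'=\beta/(p\log_2(2/\epsilon))$, $\delta=1$ and $\mathcal C=\{e_1\}$. |
| **Step I** | If $\delta<\epsilon/\lambda$, return $\mathcal C$. Otherwise collect the outputs of $\mathrm{Refine}(c,\delta,\lambda)$ for all $c\in\mathcal C$. |
| **Step II** | Put $\tau=36\sqrt\lambda\,\delta$. Discard every collected $c'$ with $s(c')>4\tau$. |
| **Step III** | Let $\mathcal C$ be a maximal set of survivors with pairwise $\rho$-distances greater than $18\kappa\tau$. Halve $\delta$ and go to Step I. |

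*Proof of Theorem 1, part 1):* In each round, $\epsilon\le\lambda\delta\le\tau$. By Lemma 2, every survivor of Step II lies within $9\kappa\tau$ of some profile. No two members of the new $\mathcal C$ can be that close to the same profile, so $|\mathcal C|\le p$ always. There are at most $\log_2(2/\epsilon)$ rounds, and each call to Refine has $\|A'\|_{\rm fl}\le2\kappa^2/\epsilon$. This proves the bound on the running time.

We claim that, on entering Step I, the Hausdorff distance between $\mathcal C$ and the profiles is at most $\delta$. This is true initially. Suppose it holds at the start of a round. By Lemma 1 and Proposition 3, except with probability $p\beta'$, every $d_i$ has a collected vector within distance $\tau$. By Lemma 2 that vector survives. Hence $d_i$ lies within
$$19\kappa\tau=\tfrac{684}{1400}\,\delta<\delta/2$$
of the new $\mathcal C$. Every member of the new $\mathcal C$ also lies within $9\kappa\tau<\delta/2$ of a profile. So the claim holds in all rounds with probability at least $1-\beta$. On exit, $\delta<(1400\kappa)^2\epsilon$. ■

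Parts 2) and 3) are obtained from $\mathcal C$ by linear algebra, as shown in Appendix C.

## 4. EXAMPLES AND SHARPNESS

We first compare with whitening by a PDLC. Take $X=Y=I_3$, no noise, and three profiles in the plane at angles of $120^\circ$. Then $\kappa=1$ and $\gamma=\sqrt3/2$. Every combination has trace zero, so there is no PDLC.

Next take $n=p$ and the matrices $e_ke_k^t$, for which $\kappa=\gamma=1$. Their sum is a PDLC. The noise $E_k=-I/p$ has $\|E\|_{\rm fl}=p^{-1/2}$, and it again makes every combination traceless. Thus no method that requires a PDLC of the data can tolerate a dimension-free noise level. On this family, Theorem 1 tolerates noise up to an absolute constant.

That $\gamma$ governs the sensitivity of joint diagonalization is known [19]. The following simple form of this fact shows that our rates cannot be improved.

**Proposition 4:** *Let $0<\epsilon,\gamma\le1$. Even for symmetric instances of (1) with $\kappa=1$, no estimator can guarantee any of the following with probability greater than $1/2$: a profile error below $\epsilon/3$, a relative term error below $\min(1,\epsilon/\gamma)/3$, or a demixing error below $\min(1,\epsilon/\gamma)/3$.*

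*Proof:* For profiles, take $p=r=1$ and two unit profiles at Euclidean distance $\epsilon$. Both are consistent with the same data, and their $\rho$-distance is at least $\sqrt3\,\epsilon/2$.

For the other claims, take $p=r=n=2$, with $\rho(d_1,d_2)=\gamma$ and $d_1^td_2\ge0$. Compare $X=Y=I$ with $X=Y=[x_1,x_2]$, the rotation by the angle $\varphi\le\pi/4$ for which $\sin\varphi=\min(1,\epsilon/\gamma)/\sqrt2$. The two noiseless families differ by $(d_1(k)-d_2(k))(e_1e_1^t-x_1x_1^t)$. This difference has flattening norm
$$\|d_1-d_2\|\sin\varphi\le\sqrt2\,\gamma\sin\varphi\le\epsilon,$$
so one data set fits both models. However, $\rho(e_1,x_j)\ge\sin\varphi$ for $j=1,2$. It follows that $e_1\otimes e_1\otimes d_1$ is at distance at least $\sin\varphi$ from both terms of the second model. By the triangle inequality, no output meets the stated accuracy for both models. ■

Finally, consider nonstationary source separation in stationary noise of unknown covariance $\Sigma$. In block $k$ we observe $M$ independent centered Gaussian vectors with covariance
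$$R_k=X\,\mathrm{diag}(\sigma_1(k),\dots,\sigma_r(k))X^t+\Sigma,\qquad\|R_k\|\le b.$$
Let $\bar\sigma_i$ be the average of $\sigma_i(k)$ over $k$. Suppose that $\sigma_i(k)-\bar\sigma_i=\sqrt n\,d_i(k)$, with $X$ and the $d_i$ as in (1) and $\gamma>0$.

Put $q=p+\ln(2n/\beta)$. For $M\ge q$, with probability at least $1-\beta$, all sample covariances satisfy $\|\hat R_k-R_k\|=O(b\sqrt{q/M})$ [20, Section 4.7]. The matrices
$$A_k=n^{-1/2}\Big(\hat R_k-\frac1n\sum_l\hat R_l\Big)$$
then satisfy (1) with $\epsilon=O(b\sqrt{q/M})$. By Theorem 1, for $0<\zeta<1$,
$$M=O\big(\kappa^4b^2\gamma^{-2}\zeta^{-2}\,(p+\ln(2n/\beta))\big)$$
samples per block suffice to recover every term with relative error $\zeta$, with probability at least $1-2\beta$. For fixed $\kappa,b,\gamma,\zeta$, this is linear in the number of sensors, whether or not the $A_k$ have a PDLC.

## 5. CONCLUSION

Joint diagonalization by congruence, and third-order tensor decomposition under Jennrich's conditions, can be carried out in polynomial time at a noise level that does not decay with the dimension. No positive definite combination is needed. For bounded $\kappa$, the noise threshold and the errors match the limits of any estimator up to constants. We have not shown that the powers of $\kappa$ in the thresholds are necessary, and we have not optimized the running time or tested the method numerically.

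## Appendix

### A. Proof of Proposition 1

Each half of (3) reverses the semidefinite order, so the map $P_j\mapsto P_{j+1}$ preserves it. Since $P_1\preceq P_0$, the sequence $P_j$ decreases. All $P_j$ and $Q_j$ are at most $I/\lambda$, and consequently $P_j\succeq(\lambda+\|A\|_{\rm fl}^2/\lambda)^{-1}I$. Each step that does not stop divides $\det P_j$ by at least $1+\lambda$. As $\ln(1+\lambda)\ge\lambda/2$, this gives the bound on the number of steps.

On stopping,
$$P^{-1}=\lambda I+\sum_kA_kQA_k^t, \tag{13}$$
$$\lambda I+\sum_kA_k^tPA_k\ \preceq\ Q^{-1}\ \preceq\ (1+\lambda)\Big(\lambda I+\sum_kA_k^tPA_k\Big). \tag{14}$$
Hence $\sum_kB_kB_k^t\preceq I$ and $\sum_kB_k^tB_k\preceq I$, that is, $\sum_kS_k^2\preceq I$.

Let $u,v,x,y$ satisfy (2) with $\epsilon=\lambda$. Since $P,Q\preceq I/\lambda$,
$$\|P^{1/2}(A[u]-xd^t)\|_F\le\sqrt\lambda,\qquad\|Q^{1/2}(A^t[v]-yd^t)\|_F\le\sqrt\lambda. \tag{15}$$
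By Cauchy–Schwarz, (13) and (15),
$$1\le(v^tx)^2\le(x^tPx)(v^tP^{-1}v)\le\|P^{1/2}x\|^2\Big(\lambda+\big(\|Q^{1/2}y\|+\sqrt\lambda\big)^2\Big).$$
As $\sqrt\lambda<0.1$, at least one of $\|P^{1/2}x\|$ and $\|Q^{1/2}y\|$ is at least $0.9$.

Suppose it is the first. By (15), $\omega=\|P^{1/2}A(d)u\|\ge0.8$ and
$$\|P^{1/2}A[u]\|_F^2=\omega^2+\|P^{1/2}A[u]\Pi_d\|_F^2\le\omega^2+\lambda .$$
Therefore (14) gives $u^tQ^{-1}u\le(1+\lambda)(\omega^2+2\lambda)$. Testing $B(d)$ on $Q^{-1/2}u$, we obtain
$$\|B(d)\|^2\ge\frac{\omega^2}{(1+\lambda)(\omega^2+2\lambda)}\ge\frac1{(1+\lambda)(1+4\lambda)}\ge1-5\lambda\ge(1-3\lambda)^2 .$$
If it is the second, test $B(d)^t$ on $P^{-1/2}v$ in the same way, using (13). In both cases the claim follows, because the largest eigenvalue of $S(d)$ equals $\|B(d)\|$. ■

### B. Reduction to Square Factors

Let $\epsilon\le1/8$. The noiseless map $u\mapsto\sum_j(y_j^tu)x_jd_j^t$ has kernel $\mathrm{range}(Y)^\perp$, and its $r$ nonzero singular values are at least $1$. The map $u\mapsto A[u]$ differs from it by at most $\epsilon$ in operator norm. It therefore has exactly $r$ singular values above $1/2$, which determines $r$. Let the columns of $U$ be the corresponding right singular vectors.

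For a unit vector $z\perp\mathrm{range}(Y)$, we have $\frac12\|U^tz\|\le\|A[z]\|_F\le\epsilon$. The ranges of $U$ and $Y$ have equal dimension, so the sine of their largest principal angle is at most $2\epsilon$. Thus $\|y-UU^ty\|\le2\epsilon\|y\|$ on $\mathrm{range}(Y)$, and the singular values of $U^tY$ lie in $[1/2,\kappa]$. Define $V$ in the same way from $A^t$.

The $r\times r$ family $4V^tA_kU$ satisfies (1) with the same profiles, with factors $2V^tX$ and $2U^tY$, and with parameters $2\kappa$ and $4\epsilon$. Mapping its terms back by $\frac14V\otimes U\otimes I$ gives the $T_i$ up to relative error $4\epsilon$. Mapping its demixing vectors back by $U$ and $V$ leaves their errors unchanged. These changes affect only the constant $C$. ■

### C. Proof of Theorem 1, Parts 2) and 3)

Assume the event of part 1), and put $\theta=\kappa^2\epsilon/\gamma\le1/C$. We take $C$ large compared with all constants implicit below.

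2) Since $\epsilon\le\lambda$, at least one round of Table 1 is executed. In the last round $\delta<2\epsilon/\lambda$, so $\tau=O(\kappa\epsilon)$. Every $c\in\mathcal C$ therefore satisfies
$$s(c)=O(\kappa\epsilon),\qquad\rho(c)\le\epsilon/\lambda=O(\kappa^2\epsilon).$$
We have $\gamma>4\epsilon/\lambda$. Hence a maximal subset of $\mathcal C$ with pairwise distances above $2\epsilon/\lambda$ contains exactly one vector near each profile.

Let $c$ be the one near $d_i$, and let $u,v$ attain the minima in (10). Output
$$\hat T_i=\frac{\hat x\otimes\hat y\otimes c}{v^tA(c)u},\qquad\hat x=A(c)u,\quad\hat y=A(c)^tv. \tag{16}$$
This does not depend on the sign of $c$ or the scales of $u$ and $v$. We may therefore assume $\|c-d_i\|=O(\kappa^2\epsilon)$ and $\|A[u]\|_F=\|A^t[v]\|_F=1$.

Write $w=Y^tu$ and $z=X^tv$, and let $w',z'$ be these vectors with entry $i$ removed. For $j\ne i$ we have $\rho(c,d_j)\ge\gamma/2$. By (11) and (12),
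$$\frac1{2\kappa}\le\|w\|\le2,\qquad\|w'\|\le\frac{2(s(c)+2\epsilon)}\gamma=O(\theta/\kappa).$$
In particular, $\|w'\|=O(\theta)|w(i)|$. Furthermore,
$$\|\hat x-w(i)(c^td_i)x_i\|\le\kappa\|w'\|+2\epsilon=O(\theta),\qquad\|\hat x\|^2\ge1-s(c)^2\ge\tfrac12 .$$
So $\hat x$ equals $w(i)x_i$ up to relative error $O(\theta)$. Likewise, $\|z'\|=O(\theta)|z(i)|$, and $\hat y$ equals $z(i)y_i$ up to relative error $O(\theta)$. Finally,
$$|v^tA(c)u-w(i)z(i)\,c^td_i|\le\|w'\|\|z'\|+\epsilon\|w\|\|z\|=O(\theta)\,|w(i)z(i)| .$$
Substituting in (16) gives $\|\hat T_i-T_i\|_F=O(\theta)\|T_i\|_F$.

3) Now assume $\kappa^6\epsilon/\gamma\le1/C$. Keep $c,\hat x,\hat y$ from part 2). Let $u_i$ minimize $\|H(u)\|_F$ over unit vectors, where $H(u)=\Pi_{\hat x}A[u]\Pi_c$.

For a unit vector $u$ and $w=Y^tu$, we have $1\le\|w\|\le\kappa$. The contribution of term $i$ to $H(u)$ has norm
$$|w(i)|\,\|x_i\|\,\rho(\hat x,x_i)\,\rho(c,d_i)=O(\kappa^6\epsilon^2/\gamma)\le\epsilon .$$
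The noise also contributes at most $\epsilon$. Taking $w$ parallel to $e_i$ shows that $\|H(u_i)\|_F\le2\epsilon$.

If $a\in R^p$ has $a(i)=0$, then $\|\Pi_{x_i}Xa\|=\min_\xi\|X(a+\xi e_i)\|\ge\|a\|$. Hence
$$\|\Pi_{\hat x}Xa\|\ge(1-O(\kappa\theta))\|a\|\ge\|a\|/2.$$
Also, $\rho(c,d_j)\ge\rho(d_i,d_j)/2$ for $j\ne i$. It follows that, for every unit vector $u$,
$$\|H(u)\|_F\ge\frac14\Big(\sum_{j\ne i}w(j)^2\rho(d_i,d_j)^2\Big)^{1/2}-2\epsilon .$$
For $w=Y^tu_i$ we conclude that
$$\Big(\sum_{j\ne i}w(j)^2\rho(d_i,d_j)^2\Big)^{1/2}\le16\epsilon,\qquad\|w'\|\le\frac{16\epsilon}\gamma,\qquad|w(i)|\ge\frac12. \tag{17}$$
Since $\|w\|\ge1$, this gives $\rho(Y^tu_i,e_i)\le16\epsilon/\gamma$. Define $v_i$ in the same way from $A^t$ and $\hat y$. Then $z=X^tv_i$ satisfies the same bounds.

Finally, set
$$\hat d_i=A[u_i]^tv_i=\sum_jw(j)z(j)d_j+E[u_i]^tv_i.$$
By (17) and Cauchy–Schwarz,
$$\|\Pi_{d_i}\hat d_i\|\le\frac{256\epsilon^2}\gamma+\epsilon\le2\epsilon,\qquad\|\hat d_i\|\ge\frac14-\Big(\frac{16\epsilon}\gamma\Big)^2-\epsilon\ge\frac15 .$$
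Hence $\rho(\hat d_i,d_i)\le10\epsilon$. ■
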